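# Lower bounds for simulated annealing methods applied to the K-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the metric $K$-median problem with $m$ candidate sites, local search by single interchanges ends within a factor 5 of the optimum. We show that standard annealing does not improve this factor in polynomial time. Take uniformly generated interchanges, a random start, Metropolis or Hastings acceptance probabilities, and any prespecified non-increasing schedule. There are instances on which, with probability tending to 1, the factor $5-\varepsilon$ is not beaten in $\exp((\log m)^{6/5})$ iterations.

For interchanges of bounded size and adaptive acceptance probabilities that are non-increasing in the deterioration and at least $1/2$ for non-worsening moves, we prove the bound $3-\varepsilon$ over a stretched-exponential horizon. Conversely, geometric cooling attains $3+\varepsilon$ in expectation in $\exp(O(\log^3m))$ iterations if all costs are within a polynomial factor of the optimum.

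WORST-CASE PERFORMANCE ANALYSIS; INTERCHANGE HEURISTICS; GENERAL ACCEPTANCE PROBABILITIES

## 1. Introduction and summary

In the $K$-median problem, $K$ out of $m$ candidate sites are to be chosen so that the weighted distance from the clients to the chosen sites is as small as possible. The classical heuristic repeatedly exchanges chosen sites for unchosen ones. For metric distances, Arya et al. (2004) proved two tight bounds:

(i) a local optimum for single interchanges costs at most 5 times the optimum;

(ii) if up to $p$ sites may be exchanged at once, the factor is $3+2/p$.

Anily and Federgruen (1987) use this problem, with single and double interchanges, to illustrate their theory of annealing with general *acceptance probability functions* (a.p.f.'s). They give conditions under which an optimum is eventually reached, bound the rate of convergence, and suggest that the bound may be refined for specific problems. They also show that geometric schedules have none of their convergence properties when suboptimal local optima exist.

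This paper examines how much such a refinement could achieve for the $K$-median problem. Throughout, interchanges are generated uniformly. The lower bounds assume a uniformly random starting solution, and they apply to the best solution encountered.

(a) *Polynomial horizons.* With single interchanges, Metropolis or Hastings a.p.f.'s and any prespecified non-increasing schedule, the worst-case factor is no better than 5 for $\exp((\log m)^{6/5})$ iterations. This holds even if the schedule is tailored to the instance (Theorem 1).

(b) *General a.p.f.'s.* Suppose non-worsening moves are accepted with probability at least $1/2$, and larger deteriorations are never preferred to smaller ones. With interchanges of up to $p$ sites, the worst-case factor is no better than 3 for $\exp(m^{1/(4p+3)})$ iterations. Here the a.p.f.'s may depend on the entire history (Theorem 2).

(c) *Sharpness.* The methods in (a) attain the expected factor $3+\varepsilon$ under a geometric schedule whose rate of decrease is $\exp(-O(\log^3m))$ (Theorem 3).

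Our main result is (a). Its proof does not rely on the search staying in a bad local optimum. The search may escape at some temperature, but the instance is built so that further cooling forces it back. By (c), this effect is limited to quasi-polynomial horizons.

Sasaki and Hajek (1988) and Jerrum (1992) give lower bounds for annealing and the Metropolis process on matchings and cliques. The closest earlier work is that of Chen et al. (2023), who bound the approximation ratio for independent sets under arbitrary temperature sequences. Like them, we replicate elements in order to bias the generated moves. The blocks in our main construction are adapted from the tight example of Arya et al. The proof of (c) uses the test interchanges of Gupta and Tangwongsan (2008) and the locally stationary distributions of Liu et al. (2024). Its separate treatment of cheap, isolated clusters resembles that of Awasthi et al. (2010).

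We know of no earlier lower bound on the approximation ratio of annealing for this problem, other than the conditional hardness bound $1+2/e$ of Jain et al. (2002). Our bounds cannot come from hardness of approximation. The factor $2+\varepsilon$ is attainable in polynomial time (Cohen-Addad et al. (2025)), and $1+2/e+\varepsilon$ has been announced (OpenAI (2026)).

Section 2 specifies the methods. Section 3 proves the lower bounds, and Section 4 treats geometric schedules.

## 2. Notation and preliminaries

An instance consists of $m$ sites, a separate set of clients $j$ with weights $w_j$, a metric $d$, and an integer $2\le K<m$. For a non-empty set $S$ of sites let $f(S)=\sum_jw_jd(j,S)$. A *solution* is a set of $K$ sites, and $f^*$ is the least cost of a solution. (Under the add/interchange neighborhoods of Anily and Federgruen, the sets of size $K$ form a closed class. We work on this class.)

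A table of client–site distances is reproduced by its shortest-path metric provided that

$$d(j,s)\le d(j,s')+d(j',s')+d(j',s)\qquad(j\ne j',\ s\ne s').\tag{1}$$

We allow distinct points at distance 0. This can be avoided by adding a small constant to all distances between distinct points, which only shifts $f$.

Let $\operatorname{loss}(s)=f(S-s)-f(S)$ and $\operatorname{gain}(s')=f(S)-f(S+s')$. The change in cost $\Delta$ caused by exchanging $s$ for $s'$ satisfies

$$\Delta\le\operatorname{loss}(s)-\operatorname{gain}(s').\tag{2}$$

*Definition 1.* A *standard method* has a deterministic schedule $c_0\ge c_1\ge\dots>0$. Write $\beta_k=1/c_k$. At iteration $k$, the current solution $S_k$ and each of its single interchanges are generated with probability $g=1/(K(m-K)+1)$ each. A change $\Delta$ is accepted with a prespecified probability $a_k(\Delta)$, where

$$a_k(\Delta)=e^{-\beta_k\Delta}a_k(-\Delta),\qquad a_k(\Delta)\ge\tfrac12\ \text{ for }\Delta\le0.$$

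Thus $a_k(\Delta)$ lies between $\frac12\min(1,e^{-\beta_k\Delta})$ and $\min(1,e^{-\beta_k\Delta})$. The Metropolis and heat bath a.p.f.'s qualify, as does the family of Hastings (1970) that interpolates between them.

*Definition 2.* At each iteration, a *general method of order $p$* selects an integer $1\le q\le p$ and a function $a:\mathbb R\to[0,1]$. The function must be at least $\frac12$ on $(-\infty,0]$ and non-increasing on $(0,\infty)$. Both choices may depend on the instance and on the history. The method then generates a uniformly random interchange of $q$ sites and accepts it with probability $a(\Delta)$.

For a standard method let $P_k$ be the transition matrix, $\mu_k$ the law of $S_k$, and $H_k\in[0,K\log m]$ its entropy. Let $\sigma_k\ge0$ be the relative entropy of the *forward* law $\mu_k(S)P_k(S,S')$ with respect to the *backward* law $\mu_{k+1}(S')P_k(S',S)$. We use the familiar entropy balance in the following form.

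**Lemma 1.** *For a standard method and $i\le l$,*

$$\mathbb Ef(S_{k+1})-\mathbb Ef(S_k)=c_k(H_{k+1}-H_k)-c_k\sigma_k,\tag{3}$$

$$\mathbb Ef(S_l)+\sum_{k=i}^{l-1}c_k\sigma_k\le\mathbb Ef(S_i)+c_iK\log m.\tag{4}$$

*Proof.* For (3), insert $P_k(S,S')/P_k(S',S)=e^{-\beta_k(f(S')-f(S))}$ in the definition of $\sigma_k$. Summation by parts gives (4), because $c_k$ is non-increasing. ∎

## 3. Main results

**Theorem 1.** *For every $\varepsilon>0$ there is a sequence of instances, with $m\to\infty$ and $\max f\le mf^*$, such that for a uniformly distributed $S_0$,*

$$\Pr\{f(S_k)\ge(5-\varepsilon)f^*\text{ for all }k\le\exp((\log m)^{6/5})\}\to1,$$

*uniformly over all standard methods.*

The instance has many *blocks*, each with a good and a bad configuration, and many remote *clocks*. The cost is very large until the clocks have run down. Under any non-increasing schedule they do so by passing together through a long sequence of stages. Each stage makes the bad configuration of one block temporarily attractive, at a temperature too low for the effect to be undone.

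**Parameters.** Fix an integer $b\ge10$ with $(5b-4)/(b+8)\ge5-\varepsilon$, and a prime $q\ge8b^3$. Put

$$\delta=1/b,\qquad\eta=\delta/8,\qquad\Omega=(2b+1)q,\qquad Q=\Omega+b.$$

Let $G=q^r$ with $r\to\infty$. Implied constants may depend on $b$ and $q$. Put

$$M=G^7,\quad L=bG^2,\quad\Lambda=G^{40},\quad D=\frac G\Omega,\quad W=\frac{2b+7}{D-2},\quad\omega=\frac\Omega M,$$

$$n_{L+1}=1,\qquad n_L=\Lambda^{L(4L+2)},\qquad n_{i-1}=\Lambda^{2(L+i)}n_i\quad(1\le i\le L).$$

The number of medians is $K=(2b-1)G+Q+M$.

**Sites.** There are $G$ blocks. A block has one *hub* site, $b$ *spoke posts* and $b-1$ *pairs*. A pair consists of two *end sites* and one post. The posts of a block are numbered by $I=\{1,\dots,2b-1\}\subset\mathbb F_q$. Each carries $n_0$ *plain* sites and $n_0$ *twin* sites. There are also $2Q$ *reserve posts*, each carrying $n_0$ plain sites. All the sites described so far are *ground sites*.

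There is one clock for each $y\in\mathbb F_q^{7r}$. It has $n_i$ sites of *stage* $i$ for $0\le i\le L+1$. Its site of stage $L+1$ is called *final*. Stage $i\in\{1,\dots,L\}$ is associated with the block $z(i)\equiv i\pmod G$. Choose pairwise linearly independent linear forms $\chi_1,\dots,\chi_G$ on $\mathbb F_q^{7r}$.

Hubs and end sites are called *rare*. Plain sites, twins and sites of stage 0 are called *common*.

**Clients.** These are given by the following table.

| Client | Weight | Special distances | Other ground sites | Other clock sites |
|---|---|---|---|---|
| Spoke client (one per spoke post) | $1$ | 1 to the sites of its post and to the hub of its block | $3$ | $D$ |
| End client (one per end site) | $1$ | 0 to its end site; 2 to the sites of its pair's post | $4$ | $D$ |
| Marker (one per post of a block) | $\delta$ | 1 to the plain sites of its post; 2 to the twins | $3$ | $D$ |
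| Reserve client (one per reserve post) | $1+\delta/4$ | 1 to the sites of its post | $3$ | $D$ |
| Timer $y$ | $W$ | $2-i/L$ to stage $i\le L$ of clock $y$; 0 to its final site | $D$ | $D$ |
| Driver $y$ | $\omega$ | $D$ to the sites listed below | $D+1$ | $D+1$ |

Driver $y$ is at distance $D$ from the twins of post $\chi_z(y)$ in block $z$, whenever $\chi_z(y)\in I$. It is at distance $D$ from stage $i\in\{1,\dots,L\}$ of clock $y$, whenever $\chi_{z(i)}(y)\notin I$.

To verify (1), note that its last two terms sum to at least 1. This settles the case where some term on the right is at least $D$. Otherwise both sites are ground sites and both clients belong to the first four rows, so the last two terms sum to at least 2. That suffices unless $s'$ is the end site of $j$, and then they sum to at least 4.

Choosing all rare sites, all final sites and $Q$ reserve posts shows that, for large $G$,

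$$f^*\le bG+6G+5Q+\Omega(D+1)\le(b+8)G.\tag{5}$$

We also have $f^*\ge bG$ and

$$K=\Theta(M),\quad\max f=O(M),\quad m=\Theta(Mn_0),\quad gn_0=\Theta(M^{-2}),\quad\log m=\Theta(G^4\log G).\tag{6}$$

Call a solution *stable* if no interchange that brings in a common site has $\Delta\le-\eta$. A pair is *touched* if at least one of its end sites is chosen. Let

$$u=(b-1)\times(\text{number of chosen hubs}),\qquad v=\text{number of touched pairs}.$$

The reserve is *full* if all its posts are occupied, and *empty* if none is.

**Lemma 2.** *Let $G$ be large and $S$ stable.*

(i) *Every chosen site has loss greater than $\delta$. Each clock holds exactly one chosen site, and each post at most one.*

(ii) *If the reserve is full, then $v\le u-Q$. If it is empty, then $v\ge u+b$.*

(iii) *An interchange with $\Delta<\eta$ can bring in a hub only if the reserve is empty. It can bring an end site into an untouched pair only if the reserve is full.*

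(iv) *Suppose all chosen clock sites have the same stage $i\in\{1,\dots,L\}$. Then the hub of block $z(i)$ is not chosen, and if that block has a touched pair, the reserve is full.*

*Proof.* By (2), stability implies

$$\operatorname{loss}(s)>\operatorname{gain}(s')-\eta\qquad(s\in S,\ s'\notin S\text{ common}).\tag{7}$$

(i) There are $K+Q$ posts and clocks, so one of them is vacant. It offers a common site of gain at least $2\delta$, so all losses exceed $\delta$. If a post or a clock held two chosen sites, one of them would have loss at most $\delta$ or $\omega$, respectively. This is impossible.

Hence at least $(2b-1)G+Q$ ground sites are chosen. A chosen twin therefore has loss at most $4+\delta+\Omega/q\le2b+6$, and any other chosen ground site has loss at most $2b$. A vacant clock would offer the gain $W(D-2)=2b+7$, contrary to (7). In particular, exactly $(2b-1)G+Q$ ground sites are chosen.

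We record three consequences of stability.

- (A) If the reserve is not full, every loss exceeds $2+3\eta$. This holds because a vacant reserve post offers the gain $2+\delta/2$.
- (B) If the reserve is not empty, all spoke posts of blocks without a chosen hub are occupied, and so are all posts of untouched pairs. Such a post, if vacant, would offer a gain of at least $2+2\delta$, while a reserve site has loss $2+\delta/2$.
- (C) A touched pair holds at least two chosen sites. A lone end site could be exchanged for a plain site of the pair's post with $\Delta=-2\delta$.

(ii) If the reserve is full, (B) and (C) show that the blocks hold at least $(2b-1)G-u+v$ chosen sites. They hold exactly $(2b-1)G-Q$, so $v\le u-Q$.

If the reserve is empty, all losses exceed 2. The drivers contribute at most $\Omega$ to the sum of all losses, so they contribute 1 or more for at most $\Omega$ sites. Every other chosen ground site must be the unique nearest site of a spoke client or an end client. The spoke clients of a block account for at most one such site if its hub is chosen, and at most $b$ otherwise. A pair accounts for at most two if it is touched, and at most one otherwise. Hence

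$$(2b-1)G+Q\le\Omega+(2b-1)G-u+v,$$

that is, $v\ge u+b$.

(iii) Let $s$ be the outgoing site. Suppose a hub enters while the reserve is not empty. By (B), its spoke posts are occupied. If $s$ is at one of them, no client gains and the cost of a marker rises by at least $\delta$. Otherwise $\Delta=\operatorname{loss}(s)>\delta$. Both cases contradict $\Delta<\eta$.

Now suppose an end site enters an untouched pair. If the pair's post is vacant, bringing in one of its plain sites instead would be better by $2\delta$, so $\Delta>2\delta-\eta$. If $s$ is at that post, then $\Delta\ge\delta$. In the remaining case $\Delta=\operatorname{loss}(s)-2$, and (A) shows that the reserve is full.

(iv) Put $z=z(i)$. Drivers with $\chi_z(y)\notin I$ are served at distance $D$ by their own clocks. Replacing a twin outside block $z$ by a plain site of the same post saves $\delta$. By pairwise independence it costs the drivers at most $\Omega(2b-1)/q^2\le\delta/2$. So no such twin is chosen.

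A vacant post of block $z$ would therefore offer a twin of gain at least $\Omega/q=2b+1$. Some chosen ground site is not a twin and has loss at most $2b$, so (7) shows that all posts of block $z$ are occupied. A chosen hub of this block would have loss 0, and a chosen end site has loss 2. Now apply (i) and (A). ∎

We turn to the dynamics. Define $x_k$ by $e^{\beta_kW/L}=\Lambda^{x_k}$. For $0\le i\le L$, let $t_i$ be the first $k$ with $x_k\ge2(L+i)+1$. Put

$$\beta^*=\frac{2L^2\log\Lambda}W=\Theta(G^5\log G),\qquad T=\lfloor e^{\eta\beta^*/2}\rfloor.$$

By (6), $T\ge\exp((\log m)^{6/5})$ for large $G$. Lowering $c_k$ for $k\ge T$ does not affect $S_0,\dots,S_T$, so we may assume $t_L\le T$. Note that $\beta_k\ge\beta^*$ for $k\ge t_0$, that $\beta_k\le3\beta^*$ for $k<t_L$, that $\beta^*\omega\to0$, and that $\omega<W/L$.

**Lemma 3.** *With probability tending to 1, uniformly over standard methods, the following hold.*

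(i) *At iterations $k\in[t_0,2T]$, every accepted interchange has $\Delta<\eta$, and no rare site enters unless $S_k$ is stable.*

(ii) *There are times $t_0\le k_1<\dots<k_L\le2T$ such that $S_{k_i}$ is stable and all its clock sites have stage $i$.*

(iii) *For every $k\le k_L$, the solution $S_k$ contains fewer than $M/2$ final sites.*

*Proof.* (i) The first assertion fails with probability at most $(2T+1)e^{-\eta\beta^*}\to0$.

Let $p_k=\Pr\{f(S_{k+1})\le f(S_k)-\eta\}$. Under the backward law this event has probability at most $e^{-\eta\beta_k}$. Apply the variational inequality $\sigma_k\ge\mathbb E_{\rm forward}\varphi-\log\mathbb E_{\rm backward}e^\varphi$, taking for $\varphi$ the indicator of the event multiplied by $\eta\beta_k/2$. This gives

$$\sigma_k\ge\eta\beta_kp_k/2-1/T\qquad(k\ge t_0).$$

Multiply by $c_k$ and sum. By (4) and (6), $\sum_{k=t_0}^{2T}p_k=O(M)$.

Each common site is one of $n_0$ identical copies, so $p_k\ge\frac12g(n_0-K)\Pr\{S_k\text{ unstable}\}$. The number $U$ of unstable iterations in $[t_0,2T]$ therefore satisfies

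$$\mathbb EU=O(M^3).\tag{8}$$

At any iteration, a rare site is generated with conditional probability at most $2bGKg=O(G/(Mn_0))$. By (8), the expected number generated at unstable iterations tends to 0.

(ii) Fix $1\le i\le L$ and put $\ell_i=\Lambda n_0/n_i$. The windows $[t_i+\ell_i,\,t_i+2\ell_i)$ are disjoint, occur in increasing order, and end before $2T$. We find $k_i$ in the $i$th window.

*Later stages.* Fix $j>i$ and let $Y_k$ count the chosen sites of stage $j$. It rises with probability at most $gKMn_j$. Replacing such a site by a site of stage $j-1$ in the same clock costs at most $W/L+\omega$, or $W+\omega$ if $j=L+1$. For $k<t_i$, the definition of the multiplicities gives

$$n_{j-1}\Lambda^{-x_k}\ge\Lambda n_j\quad(j\le L),\qquad n_L\Lambda^{-Lx_k}\ge\Lambda n_{L+1}.$$

So $Y_k$ falls with probability at least $\vartheta Y_k$, where $\vartheta=g\Lambda n_j/4\le1$. Thus

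$$\mathbb EY_{k+1}\le(1-\vartheta)\,\mathbb EY_k+\vartheta\cdot4KM/\Lambda.$$

Since $\mathbb EY_0\le K/\Lambda$, we obtain $\mathbb EY_{t_i}\le4KM/\Lambda$.

During the next $2\ell_i$ iterations, the expected number of generated sites of stage above $i$ is $O(\ell_igKMn_{i+1})=O(1/\Lambda)$. Hence, except with probability $O(LM^2/\Lambda)$, no site of stage above $i$ is chosen at any time in $[t_i,t_i+2\ell_i]$.

*Earlier stages.* Let $Z_k$ count the chosen clock sites of stage below $i$. Suppose $k\ge t_i$ and $S_k$ is stable. Advancing such a site to stage $i$ lowers the cost. So if $Z_k\ge1$, it falls with probability at least $gn_i/2$.

The count can rise in two ways. First, a clock may move from a stage at least $i$ to a stage $j<i$. This costs at least $(i-j)W/L-\omega>0$, so it is accepted with probability at most $2\Lambda^{-(2L+2i+1)(i-j)}$. Since $n_j\le n_i\Lambda^{(2L+2i)(i-j)}$, these moves have total probability at most $4gMn_i/\Lambda$.

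Second, a clock may acquire an additional site. By Lemma 2(i), this costs at least $\delta-2W-\omega\ge\eta$. These moves have total probability at most $e^{-\eta\beta^*}\le g/\Lambda$. Consequently, for every $k\ge t_i$,

$$\mathbb E(Z_{k+1}-Z_k)\le-\tfrac12gn_i\Pr\{S_k\text{ stable},\,Z_k\ge1\}+\Pr\{S_k\text{ unstable}\}+5gMn_i/\Lambda.$$

Sum over the window and use $0\le Z_k\le K$. The expected number of its iterations at which $S_k$ is unstable or $Z_k\ge1$ is at most

$$\mathbb EU+\frac{2(K+\mathbb EU)}{gn_i}+\frac{10M\ell_i}\Lambda=O(M^5\ell_i/\Lambda).$$

By Markov's inequality, the window contains a stable iteration with $Z_k=0$, except with probability $O(M^5/\Lambda)$. The failure probabilities for all $i$ sum to $O(LM^5/\Lambda)=O(G^{-3})$.

(iii) The interval $[t_L,k_L]$ was dealt with in (ii). Let $Y_k$ count the chosen final sites. For $k<t_L$ and $Y_k\ge1$, the estimates above show that a fall is at least twice as likely as a rise. Hence $2^{Y_k}+T-k$ is a non-negative supermartingale up to time $t_L$. We have $\Pr\{Y_0=0\}\to1$. Given $Y_0=0$, the count reaches $M/2$ by time $t_L$ with probability at most $(T+1)2^{-M/2}\to0$. ∎

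*Proof of Theorem 1.* Assume the conclusions of Lemma 3, and follow $\Psi=\max(u,v)$ during $[t_0,2T]$. By Lemma 2(ii) and (iii), a hub can enter only when $u+b\le v$. A pair can become touched only when $v+Q\le u$. So whenever $u$ or $v$ increases, its new value is less than the previous value of $\Psi$. Hence $\Psi$ never increases. Moreover, while $\Psi$ is constant, neither $u$ nor $v$ can rise to $\Psi$ from below.

Suppose $\Psi$ had a constant positive value on an interval $[k_i,k_{i+G-1}]$. One of $u,v$ equals $\Psi$ at the end of the interval, and hence throughout it. Every block is associated with one of the stages $i,\dots,i+G-1$.

If $u=\Psi$ throughout, no hub enters. Some hub is then chosen throughout the interval, contrary to Lemma 2(iv).

If $v=\Psi$ throughout, no pair becomes touched, so some pair is touched throughout. By Lemma 2(iv), the reserve is full at some stable iteration of the interval. Lemma 2(ii) then gives $v<u$, again a contradiction.

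Thus the integer $\Psi$, while positive, falls during every run of $G$ stages. It starts at no more than $(b-1)G$, and there are $bG$ disjoint runs. So $\Psi=0$ on $[k_L,2T]$. No rare site is then chosen, and

$$f(S_k)\ge bG+4(b-1)G=(5b-4)G.$$

For $k\le k_L$, Lemma 3(iii) shows that the timers alone cost at least $WM/2=\Theta(G^6)$. Comparison with (5) completes the proof. ∎

The next bound requires neither reversibility nor a monotone schedule.

**Theorem 2.** *For every $p\ge1$ and $0<\varepsilon<1$ there is a sequence of instances, with $m\to\infty$ and $\max f\le5f^*$, having the following property. Let $T=\exp(m^{1/(4p+3)})$ and let $S_0$ be uniformly distributed. Every general method of order $p$ satisfies*

$$\Pr\{f(S_k)\ge(3-\varepsilon)f^*\text{ for all }k\le T\}\ge1-1/T.$$

*Proof.* Let $K$ be large and $R=K^{4p+1}$. Take sites $o_1,\dots,o_K$ and $K$ classes of $R$ *decoy* sites each. For $1\le i,l\le K$ there is a client of weight 1. It is at distance 1 from $o_i$, at distance $3-\varepsilon$ from class $l$, and at distance $5-\varepsilon$ from all other sites. Condition (1) holds, and $f^*=K^2$.

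Suppose $S$ contains $x$ of the sites $o_i$ and meets $K-x-u$ classes, so that $u$ decoys are redundant. Then

$$f(S)=(3-\varepsilon)K^2+x(\varepsilon K-2x)+2u(K-x).\tag{9}$$

It suffices to show that $x$ stays at most $\varepsilon K/4$. Put

$$\gamma=(2K^2)^{-p},\qquad\zeta=\gamma/(8p),\qquad V=2^x(1+\zeta u).$$

Condition on the history and on the choice of $q$ and $a$. Suppose $1\le x\le\varepsilon K/4$, and let $\alpha=a(2(K-x))$. Any prescribed $q$ outgoing sites, together with any prescribed list of $q$ incoming classes, are generated with probability at least $\gamma$.

Some class is missing from $S$, and $q-1$ chosen decoys can be replaced by copies of themselves. So a move to $(x-1,u)$ is generated with probability at least $\gamma$. If $u\ge1$, so is a move to $(x,u-1)$.

The first move has $\Delta=4x-2-\varepsilon K+2u\le2(K-x)$. It is accepted with probability at least $\alpha/2$, and at least $1/2$ if $u=0$. The second move is an improvement. Whether or not $u=0$, these moves contribute at most

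$$-2^x(\gamma\alpha/8+\gamma\zeta/2)$$

to the expected change of $V$.

Other moves that lower $x$ also lower $V$, because $\zeta K\le1/2$. Moves that keep $x$ and raise $u$ have $\Delta\ge2(K-x)$, so they contribute at most $2^x\alpha\zeta p=2^x\gamma\alpha/8$. Moves that raise $x$ are generated with probability at most $p/R$, so they contribute at most $2^{x+p+1}p/R\le2^x\gamma\zeta/2$.

The expected change of $V$ is therefore non-positive. When $x=0$ it is at most $2^{p+1}$. Also $\mathbb EV(S_0)\le\frac32(1+K/m)^K\le2$. By optional stopping, $x$ exceeds $\varepsilon K/4$ by time $T$ with probability at most $(2+2^{p+1}T)2^{-\varepsilon K/4}$. This is less than $1/T$, since $\log T=o(K)$. ∎

Theorem 2 covers the Metropolis and Hastings a.p.f.'s under adaptive schedules with reheating, and threshold accepting. It also covers the one- and two-point method in Example 2 of Anily and Federgruen, with $t_{ij}\equiv1$.

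It has a consequence for the maximization form of the problem, studied by Cornuejols et al. (1977). Give client $j$ the profit $5-\varepsilon-d(j,s)$ at site $s$. With the probability stated in the theorem, every solution seen has profit at most $2K^2$, while the optimum is $(4-\varepsilon)K^2$. So within this horizon no general method improves on the limiting guarantee $1/2$ of the deterministic interchange heuristic.

## 4. Geometric schedules

We now show that the horizon in Theorem 1 cannot be extended beyond quasi-polynomial, and that the constant in Theorem 2 cannot be raised. Symbols introduced in Section 3 are reused with new meanings.

**Theorem 3.** *For every $\varepsilon>0$ there are constants $C$ and $m_0$ with the following property. Consider an instance with $m\ge m_0$ and $f^*>0$. Let a standard method use $c_k=c_0e^{-\gamma k}$, where $c_0\ge\max f$ and $0<\gamma\le\exp(-C\log^3m)$. Then, from every starting solution, $\mathbb Ef(S_k)\le(3+\varepsilon)f^*$ whenever $c_k\le f^*/m^2$.*

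*Proof.* Normalize $f^*=1$ and fix an integer $p\ge2$. We prove the bound $3+O(1/p)$, with an absolute implied constant, when $m$ and $C$ are large in terms of $p$. Let $f^*_{K-z}$ be the optimal cost with $K-z$ sites. Put $\ell=\log m$ and

$$\lambda=\min\Big\{1,\min_{1\le z<K}\frac{f^*_{K-z}}z\Big\},\quad\theta=\frac\lambda{p\ell^2},\quad\kappa=\frac{8\theta}\lambda,\quad\tau=\frac\theta{p^2},\quad\bar c=\frac\tau{20\ell}.$$

Then $\lambda\ge1/m$ and $\kappa<1/10$.

Fix an optimal solution $O$, whose elements we call *centers*. Let $C_o$ be the cluster of clients served by $o$, with total weight $W_o$ and cost $v_o$. Write

$$x_o=\sum_{j\in C_o}w_j\big(d(j,S)-d(j,o)\big),\qquad\text{so that}\qquad f(S)=1+\sum_ox_o.$$

Call $S$ *settled* if no single interchange saves more than $\tau$. Call it *well settled* if, in addition, no path of at most $p$ interchanges stays at cost at most $f(S)+3p\lambda$ and ends below $f(S)-p\tau$.

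*Step 1: test interchanges.* Map each center to a nearest site of $S$, and to itself if it lies in $S$. Sites of $S$ outside the image are *idle*. Assign each client to a nearest site of $S$. For $A\subset S$ let $R(A)=2\sum w_jd(j,O)$, summed over the clients assigned to $A$. Thus $R(S)=2$. If $B\subset O$ contains all centers mapped into $A$, then

$$f((S\setminus A)\cup B)-f(S)\le R(A)-\sum_{o\in B}x_o.\tag{10}$$

This is the inequality of Gupta and Tangwongsan. To prove it, send the clusters of $B$ to their centers. Send every other client of $A$ to the image of its center, which adds at most $2d(j,O)$ to its distance.

Partition $S$ and $O$ into groups $(A,B)$. Here $B$ is the non-empty preimage of a site $s$, and $A$ consists of $s$ and $|B|-1$ idle sites. Let $S$ be settled and $o\in B$. If $o\in S$, then $x_o\le0$. Otherwise apply (10) to the interchange of $o$ with $s$ if $|B|=1$, and with the idle sites of $A$ if $|B|>1$. We obtain

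$$x_o\le\frac{R(A)}{\max(1,|B|-1)}+\tau,\qquad\text{and hence}\qquad\sum_o(x_o-\tau)^+\le4.\tag{11}$$

The same argument shows that any solution of cost $f>5$ has an interchange saving at least $(f-5)/K$.

If $S$ is well settled and $|B|\le p$, then

$$\sum_{o\in B}x_o\le R(A)+p\tau.\tag{12}$$

Suppose first that $R(A)\le3p\lambda$. Exchange $A$ for $B$ one site at a time, removing $s$ last, or keeping it if $s\in B$. Applying (10) with no incoming centers shows that the intermediate costs are at most $f(S)+R(A)$. So (12) follows from (10).

If $R(A)>3p\lambda$, then $\lambda<1$, so $\lambda=f(O')/z$ for some set $O'$ of $K-z$ sites. At least $z$ sites of $S$ are idle with respect to $O'$. By (10) for $O'$, one of them has loss at most $2\lambda$. Now (2) gives $x_o\le2\lambda+\tau\le3\lambda$ for every $o$, and (12) again follows.

*Step 2: isolated centers.* Let $\delta_o=d(o,O-o)$ and

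$$O_1=\{o:\ v_o\le\theta,\ W_o\delta_o\ge\lambda/2\}.$$

The graph joining each center to a nearest other center is 3-colorable. So at least a third of the centers with $W_o\delta_o<\lambda/2$, say $z$ of them, can be deleted while their nearest neighbors are kept. Then $z\lambda\le1+z\lambda/2$. It follows that $|O\setminus O_1|\le1/\theta+6/\lambda\le2/\theta$.

For $o\in O_1$, let $F_o$ be the set of sites within distance $4\theta/W_o$ of $o$. This radius is at most $\kappa\delta_o$. For $s\in F_o$ put

$$\phi_o(s)=\sum_{j\in C_o}w_j\big(d(j,s)-d(j,o)\big)\in[0,4\theta].$$

The lower bound holds because $O$ is optimal.

Call $o\in O_1$ *regular* if $S$ has exactly one site at distance less than $\delta_o/2$ from $o$, and this site $s_o$ lies in $F_o$. Let $I(S)$ be the set of all other centers.

Let $S$ be settled. If $o\in O_1$ and $S$ misses $F_o$, then $x_o\ge W_od(o,S)-2v_o>2\theta$. By (11), this happens for at most $4/\theta$ centers. So at least $K-6/\theta$ of the sets $F_o$ contain a chosen site. The open balls of radii $\delta_o/2$ are disjoint, so each of the at most $6/\theta$ remaining sites spoils at most one center. Therefore $|I(S)|\le12/\theta$.

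Use (12) for the groups of size at most $p$ that meet $I(S)$. Use (11) for the other members of $I(S)$, and $x_o\le\phi_o(s_o)$ for all remaining centers. This yields

$$f(S)\le3+O(1/p)+\sum_{o\text{ regular}}\phi_o(s_o)\qquad(S\text{ well settled}).\tag{13}$$

For regular $o$ define

$$\psi_o(S)=\max_{s\in F_o}\big[f(S-s_o+s)-\phi_o(s)\big]-\big[f(S)-\phi_o(s_o)\big]\ge0.$$

We bound $\sum_o\psi_o$ client by client. Call $j\in C_o$ *inner* if $o$ is regular and $d(j,o)\le\delta_o/5$. Such a client is closer to every site of $F_o$ than to $S-s_o$, so it contributes nothing to $\psi_o$. Any other $j\in C_o$ contributes at most $4\kappa\delta_ow_j\le20\kappa w_jd(j,o)$.

A client $j\notin C_o$ has $d(j,o)\ge\delta_o/2$. It contributes a positive amount only if $s_o$ is its unique nearest site. In that case it is not inner, and it contributes at most $2\kappa\delta_ow_j\le5\kappa w_jd(j,S)$.

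A non-inner client of a regular center has $d(j,S)\le2d(j,O)$. So by (11), the non-inner clients of a settled solution cost at most $2+4+\tau|I(S)|\le18$ in total. Hence

$$\sum_{o\text{ regular}}\psi_o(S)\le110\kappa\qquad(S\text{ settled}).\tag{14}$$

*Step 3: approximate detailed balance.* Put $\vartheta=m^{-4}$ and $f=f(S_k)$. If $f\ge10$, an interchange saving at least $f/(2K)$ is made with probability at least $m^{-2}$. Also $e^{-\Delta/c}(2f\Delta+\Delta^2)\le2fc+c^2$ for $\Delta>0$. Thus

$$\mathbb E[f(S_{k+1})^2\mid S_k]\le(1-\vartheta)f^2+100+2fc_k+c_k^2\le(1-\vartheta/2)f^2+100(1+c_k)^2/\vartheta.$$

Since $\gamma\le\vartheta/8$, induction gives

$$\mathbb Ef(S_k)^2\le400m^8(1+c_k)^2.\tag{15}$$

Let $k_0$ and $k_2$ be the first iterations with $c_k\le\bar c$ and $c_k\le m^{-2}$, respectively. Then $1<\gamma(k_2-k_0)\le3\ell$. By (4) and (15), $\sum_{k=k_0}^{k_2}\sigma_k\le m^{O(1)}$.

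For neighboring solutions define

$$r_k(S,S')=e^{-\beta_k\max(f(S),f(S'))}\big|\mu_k(S)e^{\beta_kf(S)}-\mu_k(S')e^{\beta_kf(S')}\big|,$$

and let $\xi_k$ be its sum over ordered pairs. By Definition 1,

$$r_k(S,S')\le(2/g)\,\big|\mu_k(S)P_k(S,S')-\mu_k(S')P_k(S',S)\big|.$$

Pinsker's inequality bounds the $L^1$ distance between the forward and backward laws by $\sqrt{2\sigma_k}$. Since $P_k(S,S)\ge g$, the diagonal terms give $\|\mu_{k+1}-\mu_k\|_1\le\sqrt{2\sigma_k}/g$. Therefore $\xi_k\le m^{O(1)}\sqrt{\sigma_k}$, and the Cauchy–Schwarz inequality yields

$$\gamma\sum_{k=k_0}^{k_2}\xi_k\le m^{O(1)}\sqrt\gamma.\tag{16}$$

Choose $k_1\in[k_0,k_0+1/\gamma)$ with $\xi_{k_1}\le m^{O(1)}\sqrt\gamma$. Then $c_{k_1}\ge\bar c/3$.

Along a path from $S$ to $S'$ whose costs stay at most $f(S)+h$, telescoping gives

$$\mu_k(S)\le e^{-\beta_k(f(S)-f(S'))}\mu_k(S')+e^{\beta_kh}\sum_{\text{edges}}r_k.$$

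For $k\ge k_0$ we have $e^{-\beta_k\tau}\le m^{-20}$. At most $m^{2q}$ solutions lie within $q$ interchanges of a given one. Summing over $S$, with one simple path for each offending solution, we obtain

$$\Pr\{S_k\text{ not settled}\}\le m^{-18}+\xi_k,\qquad\Pr\{S_{k_1}\text{ not well settled}\}\le3m^{-18}.\tag{17}$$

The second bound holds for large $C$ because $3p\lambda\beta_{k_1}\le180p^4\ell^3$.

*Step 4: the entropy.* Fix $k\ge k_0$. For $o\in O_1$, let $\pi_o$ be the law on $F_o$ proportional to $e^{-\beta_k\phi_o}$. Let $h_k$ be the sum of the entropies of these laws, and let $e_k=\sum_o\mathbb E_{\pi_o}\phi_o$.

The solutions in which $o$ is regular split into fibers $\{V+s:s\in F_o\}$, whose members are mutual neighbors. Let $\mu^o$ redistribute the $\mu_k$-mass of each fiber according to $\pi_o$. Let $\tilde\mu^o$ redistribute it according to the law $\nu$ on the fiber proportional to $e^{-\beta_kf}$.

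Within a fiber, $|\mu_k(S)\nu(S')-\mu_k(S')\nu(S)|\le r_k(S,S')$. Summing over all fibers gives $\sum|\mu_k-\tilde\mu^o|\le\xi_k$. Also $\mu^o\ge e^{-\beta_k\psi_o}\tilde\mu^o$, because $\pi_o$ is proportional to $\nu e^{-\beta_k\psi_o}$ and $\psi_o\ge0$. Put $t_o=\sum(\mu_k-\mu^o)^+$, summed over the same solutions. Then

$$t_o\le\mathbb E\big[1-e^{-\beta_k\psi_o};\ o\text{ regular}\big]+\xi_k.$$

By (14) and (17),

$$\sum_ot_o\le110\kappa\beta_k+2m\xi_k+m^{-17},\qquad\mathbb E|I(S_k)|\le13/\theta+m\xi_k.\tag{18}$$

Let $(Y_o,V_o)=(s_o,S_k-s_o)$ if $o$ is regular, and $(Y_o,V_o)=(*,S_k)$ otherwise. The variable $V_o$ determines every $Y_{o'}$ with $o'\ne o$. Together, the $Y_o$ determine all but $|I(S_k)|$ sites of $S_k$. Hence

$$\sum_oH(Y_o\mid V_o)\le H_k\le\sum_oH(Y_o)+\ell\,\mathbb E|I(S_k)|.$$

The mean total variation distance between $\pi_o$ and the conditional law of $Y_o$ given $V_o$ is $t_o+\Pr\{o\in I(S_k)\}$. The unconditional law is at most this far from $\pi_o$. By Fano's inequality, two laws on $m+1$ points at distance $t$ have entropies differing by at most $t\ell+t\log(e/t)\le2t\ell+1/m$. So $J_k=H_k-h_k$ satisfies

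$$|J_k|=O(\ell)\,(1/\theta+\kappa\beta_k+m\xi_k).\tag{19}$$

*Step 5: cooling.* Let $D_k=\mathbb Ef(S_k)-e_k$. We have $\mathbb E[\phi_o(s_o);\ o\text{ regular}]\le\mathbb E_{\pi_o}\phi_o+4\theta t_o$, and $\theta\kappa\beta_{k_1}=O(p/\ell)$. By (15), (17) and the Cauchy–Schwarz inequality, solutions that are not well settled contribute $o(1)$ to $\mathbb Ef(S_{k_1})$. Therefore (13) and (18) give

$$D_{k_1}\le3+O(1/p).$$

The law $\pi_o$ minimizes the mean of $\phi_o$ minus $c_k$ times the entropy. Hence $e_{k+1}-e_k\ge c_k(h_{k+1}-h_k)$. Together with (3), this gives

$$D_{k+1}-D_k\le c_k(J_{k+1}-J_k).$$

Sum by parts, using $c_{k-1}-c_k\le2\gamma c_k$, the trivial bound $|J_{k_2}|\le m\ell$, (16) and (19):

$$D_{k_2}-D_{k_1}\le c_{k_1}|J_{k_1}|+\sum_{k=k_1+1}^{k_2}(c_{k-1}-c_k)|J_k|+c_{k_2}|J_{k_2}|=O(\ell\bar c/\theta+\kappa\ell^2)+o(1)=O(1/p).$$

Finally, comparing $\pi_o$ with the point mass at $o$ gives $e_{k_2}\le c_{k_2}h_{k_2}\le\ell/m$. By (4), the expected cost at any later iteration exceeds that at $k_2$ by at most $\ell/m$. ∎

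The constant 5 in Theorem 1 is also best possible. By Step 1, a constant control parameter $c$ gives

$$\mathbb Ef(S_{k+1})-5f^*\le(1-m^{-3})\big(\mathbb Ef(S_k)-5f^*\big)+c.$$

With $c=\varepsilon f^*/m^3$, the expected factor $5+2\varepsilon$ is reached after $m^3\log(\max f/(\varepsilon f^*))$ iterations.

Thus, on instances with $\max f\le mf^*$, the best worst-case factor of standard methods is exactly 5 from polynomial horizons up to $\exp((\log m)^{6/5})$. For every fixed $a>3$ it is exactly 3 from $\exp((\log m)^a)$ up to $\exp(m^{1/7})$, if the a.p.f.'s are of Metropolis or Hastings type. We have not located the transition between the exponents $6/5$ and 3. Theorem 1 also makes no assertion about reheating, restarts or non-uniform generation probabilities.

## References

ANILY, S. AND FEDERGRUEN, A. (1987) Simulated annealing methods with general acceptance probabilities. *J. Appl. Prob.* **24**, 657–667.

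ARYA, V., GARG, N., KHANDEKAR, R., MEYERSON, A., MUNAGALA, K. AND PANDIT, V. (2004) Local search heuristics for k-median and facility location problems. *SIAM J. Comput.* **33**, 544–562.

AWASTHI, P., BLUM, A. AND SHEFFET, O. (2010) Stability yields a PTAS for k-median and k-means clustering. *Proc. 51st IEEE Symp. Foundations of Computer Science*.

CHEN, Z., MIKULINCER, D., REICHMAN, D. AND WEIN, A. S. (2023) Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.

COHEN-ADDAD, V., GRANDONI, F., LEE, E., SCHWIEGELSHOHN, C. AND SVENSSON, O. (2025) A (2+ε)-approximation algorithm for metric k-median. *Proc. 57th ACM Symp. Theory of Computing*.

CORNUEJOLS, G., FISHER, M. AND NEMHAUSER, G. (1977) Location of bank accounts to optimize float. *Management Sci.* **23**, 789–810.

GUPTA, A. AND TANGWONGSAN, K. (2008) Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

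HASTINGS, W. (1970) Monte Carlo sampling methods using Markov chains and their applications. *Biometrika* **57**, 97–109.

JAIN, K., MAHDIAN, M. AND SABERI, A. (2002) A new greedy approach for facility location problems. *Proc. 34th ACM Symp. Theory of Computing*.

JERRUM, M. (1992) Large cliques elude the Metropolis process. *Random Structures Algorithms* **3**, 347–359.

LIU, K., MOHANTY, S., RAGHAVENDRA, P., RAJARAMAN, A. AND WU, D. X. (2024) Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

OPENAI (2026) The approximation threshold for metric k-median. Preprint, github.com/openai/math.

SASAKI, G. AND HAJEK, B. (1988) The time complexity of maximum matching by simulated annealing. *J. Assoc. Comput. Mach.* **35**, 387–403.
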